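\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true]{hyperref}
\usepackage{sectsty}
\allsectionsfont{\sffamily}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\grad}{\nabla}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\define}{\triangleq}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\tW}{\widetilde{\mathbf{W}}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
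\newcommand{\bz}{\mathbf{z}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bfseries Stochastic Gradient Tracking under Window Mixing:\\ A Single Descent Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Alghunaim's convergence theorems for stochastic gradient tracking when the mixing matrices contract disagreement only over windows of $\tau$ iterations. The original argument derives and solves a coupled pair of error recursions, once for strongly convex and once for convex objectives. We show that no coupled system is needed. The centroid step gains a multiple of the squared gradient error, the mixing step loses at most the same multiple, and their sum is a descent inequality that does not involve strong convexity. Each theorem follows from it in one line, with the same Lyapunov function, a larger stepsize range, and better constants. In particular, the admissible stepsize no longer depends on the condition number $\kappa$, and the $\kappa^{3/2}$ term disappears from the transient time.
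\end{abstract}

\section{Introduction}

Decentralized methods let agents solve a shared optimization problem while each keeps its own data and talks only to its neighbors. When links are scheduled or unreliable, the network may fail to be connected at any single instant, and information spreads only over several rounds \cite{nedic2017,koloskova2020}. Alghunaim \cite{alghunaim2026} recently proved that stochastic gradient tracking still attains the centralized mini-batch rates in this regime. This note gives a simpler proof of both theorems of that work.

\subsection{Problem and algorithm}

\noindent{\bfseries\small Problem.} A network of $N$ agents aims to solve
\begin{equation}
\min_{x\in\real^d}\ f(x)\define\frac1N\sum_{i=1}^N f_i(x),
\qquad f_i(x)\define\Ex[F_i(x;\xi_i)],
\end{equation}
where agent $i$ can sample the stochastic gradient $\grad F_i(\cdot\,;\xi_i)$.

\medskip
\noindent{\bfseries\small TV-GT algorithm.} Let $W_k=[w_{ij}^k]$ hold the weights of the links active at time $k$. Given a stepsize $\alpha>0$, time-varying gradient tracking (TV-GT) starts from points $x_i^0$, sets $g_i^0=\grad F_i(x_i^0;\xi_i^0)$, and iterates
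\begin{subequations}\label{eq:alg}
\begin{align}
x_i^{k+1}&=\sum_{j=1}^N w_{ij}^k\,(x_j^k-\alpha g_j^k),\\
g_i^{k+1}&=\sum_{j=1}^N w_{ij}^k\,g_j^k+\grad F_i(x_i^{k+1};\xi_i^{k+1})-\grad F_i(x_i^k;\xi_i^k).
\end{align}
\end{subequations}

\subsection{Related work}

Gradient tracking (GT) was developed in \cite{xu2015,dilorenzo2016,nedic2017}. With exact gradients and window mixing, \cite{nedic2017} obtains geometric convergence by a small-gain argument, and \cite{li2024} analyzes an accelerated variant. Stochastic GT on a fixed network is treated in \cite{pu2021,koloskova2021}.

The closest work is \cite{alghunaim2026}, whose theorems we reprove. We take from it the error coordinates, the Lyapunov function, and the time-varying norm, all of which are part of the statements to be proved. The norm is an instance of a classical converse-Lyapunov construction; see, {\it e.g.}, \cite{anderson1981}. We prove every property of these objects that we use.

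Two later works address neighboring settings. The work \cite{song2026} treats nonconvex objectives and random graphs by a multi-step analysis over windows. The work \cite{acs2026} writes the two disagreement variables as one driven linear system, as we also do, and its Theorem~1 allows a stepsize independent of $\kappa$. That result, however, assumes strong convexity and a fixed matrix that contracts at every step.

The inequality for smooth convex functions on which we rely is standard \cite{nesterov2004}, and the idea of spending its slack on consensus errors also has precedents. The analysis in \cite{li2024} retains a Bregman-distance term for this purpose, and \cite{han2018} uses cocoercivity in a computer-aided dissipativity analysis of deterministic GT. Our contribution is to show that, in the setting of \cite{alghunaim2026}, this slack cancels the gradient input to the network within each iteration.

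\subsection{Contributions}

\begin{itemize}
\item \textbf{Cancellation in place of coupled recursions.} The proof in \cite{alghunaim2026} bounds the gradient error by the centroid and disagreement errors, which creates a feedback loop that must then be closed. We leave the gradient error unestimated. It enters two short inequalities with opposite signs and drops out of their sum.

\item \textbf{One proof for both theorems.} The resulting inequality (Lemma~\ref{lem:descent}) assumes only convexity. Bounding its decrement from below gives the strongly convex theorem, and summing it gives the convex theorem.

\item \textbf{Stronger statements.} The contraction factor improves from $1-\mu\alpha/2$ to $1-\mu\alpha$, and the stepsize range grows by a factor of order $\sqrt\kappa$. Strong convexity of every $f_i$ is relaxed to quadratic growth of $f$.
\end{itemize}

\section{Assumptions and error dynamics}

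This section fixes the hypotheses and rewrites \eqref{eq:alg} in error coordinates.

\subsection{Assumptions}

\begin{assumption}[\bf\small Functions]\label{as:f}
Every $f_i:\real^d\to\real$ is convex with $L$-Lipschitz gradient, $L>0$. The function $f$ has a minimizer $x^\star$, and for some $\mu\in[0,L]$,
\begin{equation}\label{eq:growth}
f(x)-f(x^\star)\geq\frac\mu2\|x-x^\star\|^2\qquad\text{for all }x.
\end{equation}
When $\mu>0$, we write $\kappa\define L/\mu$.
\end{assumption}

Condition \eqref{eq:growth} is automatic for $\mu=0$. It also holds when every $f_i$ is $\mu$-strongly convex, which is the hypothesis of \cite{alghunaim2026}. The next two assumptions are the same as in that work.

\begin{assumption}[\bf\small Network]\label{as:w}
The matrices $W_k$ are deterministic, nonnegative, and doubly stochastic. Put $\Pi\define\frac1N\one\one^{\mathsf T}$ and $\widetilde W_k\define W_k-\Pi$. For some integer $\tau\geq1$ and some $\lambda\in[0,1)$,
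\begin{equation}
\|\widetilde W_{k+\tau-1}\cdots\widetilde W_k\|_2\leq\lambda\qquad\text{for all }k\geq0.
\end{equation}
\end{assumption}

\begin{assumption}[\bf\small Gradient noise]\label{as:v}
The points $x_i^0$ are deterministic. Let $\cF^k$ be generated by the samples drawn before iteration $k$. Given $\cF^k$, the samples $\xi_1^k,\dots,\xi_N^k$ are independent, and $v_i^k\define\grad F_i(x_i^k;\xi_i^k)-\grad f_i(x_i^k)$ satisfies
\begin{equation}
\Ex[v_i^k\mid\cF^k]=0,\qquad \Ex[\|v_i^k\|^2\mid\cF^k]\leq\sigma^2.
\end{equation}
\end{assumption}

\subsection{Network form}

\noindent{\bfseries\small Network notation.} The vectors $\bx^k$, $\bg^k$, $\bv^k$, $\grad\bff(\bx^k)$, and $\grad\bF(\bx^k;\bxi^k)$ in $\real^{Nd}$ stack the corresponding quantities of the agents, and $\bx^\star\define\one\otimes x^\star$. The matrices $\bW_k,\tW_k,\bPi$ are the Kronecker products of $W_k,\widetilde W_k,\Pi$ with $I_d$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm.

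Optimality of $x^\star$ means $\bPi\grad\bff(\bx^\star)=\zero$. Double stochasticity gives $\bPi\bW_k=\bW_k\bPi=\bPi$ and $\|W_k\|_2^2\leq\|W_k\|_1\|W_k\|_\infty=1$. Hence
\begin{equation}\label{eq:W}
\tW_k=(\bI-\bPi)\bW_k=\tW_k(\bI-\bPi),\qquad \|\tW_k\|_2\leq1,\qquad\|\bI-\bW_k\|_2\leq2.
\end{equation}

\noindent{\bfseries\small Constants.} As in \cite{alghunaim2026}, set
\begin{equation}
\delta\define\frac{1-\lambda^2}{\tau},\qquad
\eta\define\frac{1-\lambda}{2\tau},\qquad
Q\define1+\frac8{\eta^2},\qquad
\omega\define\frac{16\alpha L}{\delta},
\end{equation}
and note that $0<2\eta\leq\delta\leq1$.

\subsection{Centroid and disagreement}

With $\bar x^k\define\frac1N\sum_i x_i^k$, define the centroid error, the primal disagreement, the gradient error, and the scaled tracking error:
\begin{equation}
\begin{aligned}
\be^k&\define\one\otimes(\bar x^k-x^\star), &\qquad \hx^k&\define(\bI-\bPi)\bx^k,\\
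\bu^k&\define\grad\bff(\bx^k)-\grad\bff(\bx^\star), &\qquad \bz^k&\define\tfrac\alpha\eta(\bg^k-\bu^k-\bv^k).
\end{aligned}
\end{equation}
We place the two disagreement variables side by side in an $Nd\times2$ matrix $\bq^k$, and introduce a linear map $\cB_k$ into such matrices:
\begin{equation}
\bq^k\define\bigl[\,\hx^k,\ \sqrt2\,\bz^k\,\bigr],\qquad
\cB_k\bh\define\bigl[\,\tW_k\bh,\ \tfrac{\sqrt2}{\eta}(\bI-\bW_k)\bh\,\bigr].
\end{equation}
By \eqref{eq:W}, $\|\cB_k\bh\|^2\leq Q\|\bh\|^2$ for every $\bh\in\real^{Nd}$.

\begin{lemma}[\bf\small Error dynamics]\label{lem:dyn}
Under Assumptions~\ref{as:f}--\ref{as:v}, the variables $\be^k,\bq^k,\bu^k$ are $\cF^k$-measurable and square integrable, and
\begin{subequations}\label{eq:dyn}
\begin{align}
\be^{k+1}&=\be^k-\alpha\bPi(\bu^k+\bv^k),\label{eq:dyn_e}\\
\bq^{k+1}&=\tW_k\bq^k-\bigl[\,\eta\tW_k\bz^k,\ \zero\,\bigr]-\alpha\cB_k(\bu^k+\bv^k).\label{eq:dyn_q}
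\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Let $\bh^k\define\bu^k+\bv^k=\grad\bF(\bx^k;\bxi^k)-\grad\bff(\bx^\star)$. Substituting $\alpha\bg^k=\eta\bz^k+\alpha\bh^k$ into \eqref{eq:alg} gives
\[
\bx^{k+1}=\bW_k(\bx^k-\eta\bz^k-\alpha\bh^k),\qquad
\bz^{k+1}=\bW_k\bz^k-\tfrac\alpha\eta(\bI-\bW_k)\bh^k,
\]
with deterministic $\bx^0$ and $\bz^0=\frac\alpha\eta\grad\bff(\bx^\star)$. Measurability and integrability follow by induction, since $\grad\bff$ is Lipschitz. The second recursion shows that $\bPi\bz^k=\bPi\bz^0=\zero$. Thus $\bW_k\bz^k=\tW_k\bz^k$, which gives the second column of \eqref{eq:dyn_q}. Multiplying the first recursion by $\bPi$ and by $\bI-\bPi$ gives \eqref{eq:dyn_e} and the first column of \eqref{eq:dyn_q}, respectively.
\end{proof}

\section{One-step Lyapunov analysis}

We record one estimate for the mixing step and then state the inequality from which all the results follow.

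\subsection{Time-varying norm}

For a vector or matrix $\ba$ with $Nd$ rows, the norm of \cite{alghunaim2026} is
\begin{equation}\label{eq:norm}
\|\ba\|_{\bR_k}^2\define\delta\sum_{r=0}^\infty\|\tW_{k+r-1}\cdots\tW_k\,\ba\|^2,
\end{equation}
where the product is $\bI$ for $r=0$. It is induced by a deterministic inner product. The next lemma bounds its increments as if $\tW_k$ were a Euclidean contraction with factor $1-\delta/2$.

\begin{lemma}[\bf\small Perturbed mixing step]\label{lem:mix}
Under Assumption~\ref{as:w}, for all $k\geq0$ and all $\ba,\bb$ of the same size, $\|\ba\|_{\bR_k}\leq\|\ba\|$ and
\begin{equation}\label{eq:mix}
\|\tW_k\ba+\bb\|_{\bR_{k+1}}^2-\|\ba\|_{\bR_k}^2\leq\Bigl(\bigl(1-\tfrac\delta2\bigr)\|\ba\|+\|\bb\|\Bigr)^2-\|\ba\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:mix}.
\end{proof}

\subsection{Descent inequality}

Define
\begin{equation}
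\begin{aligned}
\widetilde X_k&\define\Ex\|\bar x^k-x^\star\|^2, &\qquad \widetilde F_k&\define\Ex[f(\bar x^k)-f(x^\star)],\\
E_k&\define\tfrac1N\Ex\|\bq^k\|_{\bR_k}^2, &\qquad \widetilde E_k&\define\tfrac1N\Ex\|\bq^k\|^2,
\end{aligned}
\end{equation}
and let $V_k\define\widetilde X_k+\omega E_k$. Since $\|\bq^k\|_{\bR_k}^2=\|\hx^k\|_{\bR_k}^2+2\|\bz^k\|_{\bR_k}^2$, these are exactly the quantities with the same names in \cite{alghunaim2026}.

\begin{lemma}[\bf\small Descent inequality]\label{lem:descent}
Let Assumptions~\ref{as:f}--\ref{as:v} hold, and let
\begin{equation}\label{eq:step}
0<\alpha\leq\alpha_\star\define\frac{\delta}{16L\sqrt Q}.
\end{equation}
Then, for all $k\geq0$,
\begin{equation}\label{eq:descent}
V_{k+1}\leq V_k-\alpha\bigl(2\widetilde F_k+L\widetilde E_k\bigr)+\frac{\alpha^2\sigma^2}{N}+\frac{16\alpha^3LQ\sigma^2}{\delta}.
\end{equation}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:descent}.
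\end{proof}

In the proof, the centroid step gains $\frac{\alpha}{2L}\|\bu^k\|^2$, while the weighted disagreement step loses at most $\omega^2Q$ times this amount. Condition \eqref{eq:step} says precisely that $\omega^2Q\leq1$.

\begin{remark}[\bf\small Steps that are no longer needed]
The argument in \cite{alghunaim2026} splits gradients at the centroid three times: once to bound the average gradient, and once in each convexity regime to bound $\bu^k$. This leads to two coupled systems (Lemmas~3 and~4 there). One is closed by matching coefficients and the other by summation and substitution. The three splittings, both systems, and both closing arguments are absent here. In addition, \eqref{eq:mix} replaces the separate expansion of the primal--tracking energy.
\end{remark}

\section{Convergence results}

Both theorems are read off from \eqref{eq:descent}. For the corollaries, fix a stepsize cap $\beta\in(0,\alpha_\star]$ and set
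\begin{equation}
\bar E_0\define\frac1N\Bigl(\|\hx^0\|_{\bR_0}^2+\frac{2\beta^2}{\eta^2}\|\grad\bff(\bx^\star)\|_{\bR_0}^2\Bigr),\qquad
C_0\define\widetilde X_0+\frac{16\beta L}{\delta}\bar E_0,
\end{equation}
so that $E_0\leq\bar E_0$ and $V_0\leq C_0$ whenever $\alpha\leq\beta$. The network dependence is made explicit by $Q\leq33\tau^2/(1-\lambda)^2$ and
\begin{equation}\label{eq:orders}
\frac1\delta\leq\frac{\tau}{1-\lambda},\qquad
\frac Q\delta\leq\frac{33\tau^3}{(1-\lambda)^3},\qquad
\frac1{\alpha_\star}\leq\frac{92L\tau^2}{(1-\lambda)^2}.
\end{equation}

\subsection{Strongly convex result}

\begin{theorem}[\bf\small One-step contraction]\label{thm:sc}
Let Assumptions~\ref{as:f}--\ref{as:v} hold with $\mu>0$, and let $0<\alpha\leq\alpha_\star$. Then, for all $k\geq0$,
\begin{equation}\label{eq:sc}
V_{k+1}\leq(1-\mu\alpha)V_k+\frac{\alpha^2\sigma^2}{N}+\frac{16\alpha^3LQ\sigma^2}{\delta}.
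\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:thms}.
\end{proof}

Theorem~1 of \cite{alghunaim2026} asserts \eqref{eq:sc} with the larger factor $1-\mu\alpha/2$, for stepsizes $\alpha\leq\bar\alpha\define\delta/(\sqrt{320}\,L\sqrt{Q\kappa})$. Since $\bar\alpha=\alpha_\star\sqrt{4/(5\kappa)}<\alpha_\star$, that theorem follows in full.

\begin{corollary}[\bf\small Rate and transient time]\label{cor:sc}
Let Assumptions~\ref{as:f}--\ref{as:v} hold with $\mu,\sigma>0$. For $K\geq1$, put $T\define\max\{e,\mu^2NC_0K/\sigma^2\}$ and take $\alpha=\min\{\beta,(\ln T)/(\mu K)\}$. Then
\begin{equation}\label{eq:sc_rate}
\Ex\|\bar x^K-x^\star\|^2\leq\frac{(1+\ln T)\sigma^2}{\mu^2NK}+\frac{16LQ\sigma^2\ln^2T}{\mu^3\delta K^2}+C_0e^{-\mu\beta K}.
\end{equation}
If $\sigma=0$, the choice $\alpha=\beta$ gives the bound with only its last term.
\end{corollary}
\begin{proof}
Given in Appendix~\ref{app:cors}.
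\end{proof}

By \eqref{eq:orders}, the cap $\beta=\bar\alpha$ recovers Corollary~1 of \cite{alghunaim2026}. With $\beta=\alpha_\star$, the last term of \eqref{eq:sc_rate} is at most $C_0\exp\bigl(-(1-\lambda)^2K/(92\kappa\tau^2)\bigr)$. Up to logarithmic factors, the first term then dominates once $K$ exceeds $N\kappa Q/\delta$ and $1/(\mu\alpha_\star)$. Linear speedup therefore holds after
\begin{equation}
K_{\rm transient}=\widetilde{\mathcal O}\left(\frac{N\kappa\tau^3}{(1-\lambda)^3}\right)
\end{equation}
iterations, without the additional term $\kappa^{3/2}\tau^2/(1-\lambda)^2$ of \cite{alghunaim2026}.

\subsection{Convex result}

For $K\geq1$, let
\begin{equation}
\mathcal R_K\define\frac1K\sum_{k=0}^{K-1}\Bigl(\Ex[f(\bar x^k)-f(x^\star)]+\frac LN\Ex\|\hx^k\|^2\Bigr).
\end{equation}

\begin{theorem}[\bf\small Convex finite-horizon bound]\label{thm:cvx}
Let Assumptions~\ref{as:f}--\ref{as:v} hold with $\mu=0$, and let $0<\alpha\leq\alpha_\star$. Then, for all $K\geq1$,
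\begin{equation}\label{eq:cvx}
\mathcal R_K\leq\frac{\widetilde X_0}{\alpha K}+\frac{16LE_0}{\delta K}+\frac{\alpha\sigma^2}{N}+\frac{16\alpha^2LQ\sigma^2}{\delta}.
\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:thms}.
\end{proof}

Theorem~2 of \cite{alghunaim2026} is \eqref{eq:cvx} with the coefficients $1,16,1,16$ replaced by $\frac83,40,\frac83,40$, on the smaller range $\alpha\leq\alpha_{\rm cvx}\define\delta/(\sqrt{480}\,L\sqrt Q)$. It therefore also follows in full.

\begin{corollary}[\bf\small Convex rate]\label{cor:cvx}
Let Assumptions~\ref{as:f}--\ref{as:v} hold with $\mu=0$, and let $D>0$ satisfy $D\geq\widetilde X_0$. For each $K\geq1$, some stepsize $\alpha\leq\beta$ gives
\begin{equation}\label{eq:cvx_rate}
\mathcal R_K\leq2\sigma\sqrt{\frac{D}{NK}}+2\Bigl(\frac{16LQ}{\delta}\Bigr)^{1/3}\Bigl(\frac{\sigma D}{K}\Bigr)^{2/3}+\frac{D}{\beta K}+\frac{16L\bar E_0}{\delta K}.
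\end{equation}
\end{corollary}
\begin{proof}
Given in Appendix~\ref{app:cors}.
\end{proof}

With $\beta=\alpha_{\rm cvx}$, $D=\widetilde X_0$, and \eqref{eq:orders}, this is the rate in Corollary~3 of \cite{alghunaim2026}. Its leading term $\mathcal O(\sigma/\sqrt{NK})$ does not involve the network.

\section{Conclusion and future directions}

The strongly convex and convex guarantees for stochastic gradient tracking under window mixing are consequences of one descent inequality. That inequality is the sum of a centroid estimate and a disagreement estimate in which the gradient error cancels.

The centroid estimate does not involve the mixing matrices. A natural next step is to pair it with a version of Lemma~\ref{lem:mix} for the random networks of \cite{koloskova2020,song2026}.

\appendix

\section{Auxiliary results}

The only external result we use is the following textbook inequality.

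\begin{proposition}[{\bf\small Smooth convex functions} {\cite[Theorem~2.1.5]{nesterov2004}}]\label{prop:smooth}
If $\phi:\real^d\to\real$ is convex with $L$-Lipschitz gradient, then for all $x,y\in\real^d$,
\begin{equation}
\frac1{2L}\|\grad\phi(y)-\grad\phi(x)\|^2\leq\phi(y)-\phi(x)-\langle\grad\phi(x),y-x\rangle\leq\frac L2\|y-x\|^2.
\end{equation}
\end{proposition}

\section{Proofs of the main results}

\subsection{Proof of Lemma~\ref{lem:mix}}\label{app:mix}

\begin{proof}
The $r$th product in \eqref{eq:norm} consists of $\lfloor r/\tau\rfloor$ full windows and further factors of norm at most one. Hence
\[
\|\ba\|_{\bR_k}^2\leq\delta\tau\sum_{\ell\geq0}\lambda^{2\ell}\|\ba\|^2=\|\ba\|^2.
\]
Let $s\define\|\tW_k\ba\|_{\bR_{k+1}}$. Removing the term $r=0$ from \eqref{eq:norm} gives $s^2=\|\ba\|_{\bR_k}^2-\delta\|\ba\|^2\leq(1-\delta)\|\ba\|^2$. By the triangle inequality, the left side of \eqref{eq:mix} is at most
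\[
(s+\|\bb\|)^2-\|\ba\|_{\bR_k}^2=-\delta\|\ba\|^2+2s\|\bb\|+\|\bb\|^2
\leq\bigl(\sqrt{1-\delta}\,\|\ba\|+\|\bb\|\bigr)^2-\|\ba\|^2.
\]
Finally, $\sqrt{1-\delta}\leq1-\delta/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

\begin{proof}
Condition \eqref{eq:step} gives $\omega^2Q\leq1$ and $\alpha\leq1/(2L)$. We drop the superscript $k$ and write $\be^+,\bq^+$ for the right sides of \eqref{eq:dyn} with $\bv$ set to zero.

\medskip
\noindent{\bfseries\small Centroid.} Apply Proposition~\ref{prop:smooth} to $f_i$ at $x=x_i$, using the upper bound with $y=\bar x$ and the lower bound with $y=x^\star$. Subtracting the two gives
\[
f_i(\bar x)-f_i(x^\star)\leq\langle\grad f_i(x_i),\bar x-x^\star\rangle+\frac L2\|x_i-\bar x\|^2-\frac1{2L}\|\grad f_i(x_i)-\grad f_i(x^\star)\|^2.
\]
Sum over $i$, using $\sum_i\grad f_i(x^\star)=0$ and $\|\hx\|\leq\|\bq\|$:
\[
N\bigl(f(\bar x)-f(x^\star)\bigr)\leq\langle\bu,\be\rangle+\frac L2\|\bq\|^2-\frac1{2L}\|\bu\|^2.
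\]
Since $\bPi\be=\be$, we have $\|\be^+\|^2\leq\|\be\|^2-2\alpha\langle\bu,\be\rangle+\alpha^2\|\bu\|^2$. With $\alpha^2\leq\alpha/(2L)$, it follows that
\begin{equation}\label{eq:A}
\|\be^+\|^2-\|\be\|^2\leq-2\alpha N\bigl(f(\bar x)-f(x^\star)\bigr)+\alpha L\|\bq\|^2-\frac{\alpha}{2L}\|\bu\|^2.
\end{equation}

\noindent{\bfseries\small Disagreement.} By \eqref{eq:dyn_q}, $\bq^+=\tW_k\bq+\bb$ with
\[
\|\bb\|\leq\eta\|\bz\|+\alpha\sqrt Q\,\|\bu\|\leq\tfrac{3\delta}{8}\|\bq\|+\alpha\sqrt Q\,\|\bu\|,
\]
because $\eta\leq\delta/2$ and $\|\bz\|\leq\|\bq\|/\sqrt2\leq\frac34\|\bq\|$. Lemma~\ref{lem:mix}, followed by convexity of $t\mapsto t^2$ with weights $1-\frac\delta8$ and $\frac\delta8$, gives
\[
\|\bq^+\|_{\bR_{k+1}}^2-\|\bq\|_{\bR_k}^2
\leq\Bigl(\bigl(1-\tfrac\delta8\bigr)\|\bq\|+\alpha\sqrt Q\,\|\bu\|\Bigr)^2-\|\bq\|^2
\leq-\frac\delta8\|\bq\|^2+\frac{8\alpha^2Q}{\delta}\|\bu\|^2.
\]
Multiply by $\omega=16\alpha L/\delta$:
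\begin{equation}\label{eq:B}
\omega\|\bq^+\|_{\bR_{k+1}}^2-\omega\|\bq\|_{\bR_k}^2\leq-2\alpha L\|\bq\|^2+\omega^2Q\,\frac{\alpha}{2L}\|\bu\|^2.
\end{equation}

\noindent{\bfseries\small Sum.} Add \eqref{eq:A} and \eqref{eq:B}. The terms in $\|\bu\|^2$ have a nonpositive sum, so
\[
\tfrac1N\Ex\bigl[\|\be^+\|^2+\omega\|\bq^+\|_{\bR_{k+1}}^2\bigr]\leq V_k-\alpha\bigl(2\widetilde F_k+L\widetilde E_k\bigr).
\]
The true iterates are $\be^{k+1}=\be^+-\alpha\bPi\bv$ and $\bq^{k+1}=\bq^+-\alpha\cB_k\bv$. Since $\be^+,\bq^+$ are $\cF^k$-measurable and $\Ex[\bv\mid\cF^k]=\zero$, the cross terms have mean zero. Thus $V_{k+1}$ exceeds the left side above by
\[
\frac{\alpha^2}{N}\Ex\bigl[\|\bPi\bv\|^2+\omega\|\cB_k\bv\|_{\bR_{k+1}}^2\bigr]\leq\frac{\alpha^2\sigma^2}{N}+\omega\alpha^2Q\sigma^2.
\]
Here we used $\|\cB_k\bv\|_{\bR_{k+1}}^2\leq Q\|\bv\|^2$, $\Ex\|\bv\|^2\leq N\sigma^2$, and, by conditional independence, $\Ex\|\bPi\bv\|^2=\frac1N\sum_i\Ex\|v_i\|^2\leq\sigma^2$. This is \eqref{eq:descent}.
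\end{proof}

\subsection{Proofs of Theorems~\ref{thm:sc} and~\ref{thm:cvx}}\label{app:thms}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
By \eqref{eq:growth}, $\mu\leq L$, $\omega\leq1$, and $E_k\leq\widetilde E_k$, we have $2\widetilde F_k+L\widetilde E_k\geq\mu V_k$. Insert this into \eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
Sum \eqref{eq:descent} over $0\leq k<K$, divide by $\alpha K$, and use $V_K\geq0$, $\widetilde F_k\geq0$, and $\frac1N\Ex\|\hx^k\|^2\leq\widetilde E_k$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:sc} and~\ref{cor:cvx}}\label{app:cors}

The stepsizes are tuned in the usual way; cf.\ \cite{koloskova2020,alghunaim2026}.

\begin{proof}[Proof of Corollary~\ref{cor:sc}]
Since $0<\mu\alpha<1$, iterating \eqref{eq:sc} gives
\[
\widetilde X_K\leq V_K\leq C_0e^{-\mu\alpha K}+\frac{\alpha\sigma^2}{\mu N}+\frac{16\alpha^2LQ\sigma^2}{\mu\delta}.
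\]
This settles the case $\sigma=0$. For $\sigma>0$, bound the first term using $e^{-\mu\alpha K}\leq e^{-\mu\beta K}+1/T$ and $C_0/T\leq\sigma^2/(\mu^2NK)$. Bound the other two using $\alpha\leq(\ln T)/(\mu K)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cvx}]
If $\sigma=0$, take $\alpha=\beta$. Otherwise take $\alpha=\min\{\beta,\alpha_1,\alpha_2\}$, where
\[
\alpha_1\define\Bigl(\frac{ND}{\sigma^2K}\Bigr)^{1/2},\qquad
\alpha_2\define\Bigl(\frac{\delta D}{16LQ\sigma^2K}\Bigr)^{1/3}.
\]
The last two terms of \eqref{eq:cvx} are at most $D/(\alpha_1K)$ and $D/(\alpha_2K)$, and the first is at most $\frac DK(\beta^{-1}+\alpha_1^{-1}+\alpha_2^{-1})$. Adding these bounds and using $E_0\leq\bar E_0$ gives \eqref{eq:cvx_rate}.
\end{proof}

\end{document}
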